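# Polynomial-Time Computation of Deep Fits in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression depth of a linear fit is the number of observations that must be deleted before another fit improves on all the remaining ones. Any $n$ observations with $d$ covariates admit a fit of depth $n/(d+1)$. However, the algorithms known to guarantee depth of this order take time exponential in $d$. We give a deterministic polynomial-time algorithm that returns a fit of depth at least $n/(2d)$ on every data set. In expected polynomial time, we also find disjoint subsets of the data on each of which this fit has positive depth. Their number is $\Omega(n/(d\log 2d))$ in general, and has the optimal order $n/d$ when $n\ge d^3$. Both results extend to several outputs. As a special case, we compute Tverberg partitions whose size is within a constant factor of Tverberg's bound, once the number of points is cubic in the dimension.

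## 1 Introduction

A regression model fitted to contaminated or heterogeneous data should be supported by more than a few observations. *Regression depth* (Rousseeuw & Hubert, 1999a) makes this requirement precise without a noise model. Given $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, write $r_i(\theta)=y_i-x_i^\top\theta$. The depth of $\theta$ on $S\subseteq[n]$ is

$$\operatorname{depth}_S(\theta)=\min_{v\in\mathbb R^d}\#\{i\in S:\ r_i(\theta)\,x_i^\top v\ge0\}.\tag{1}$$

We omit the subscript when $S=[n]$. Then $n-\operatorname{depth}(\theta)$ is the largest number of observations on which one competing linear fit has strictly smaller error. Maximizing depth yields minimax-optimal estimators under Huber contamination (Gao, 2020).

Rousseeuw & Hubert (1999a,b) made two conjectures. The first says that some fit always has depth at least $n/(d+1)$. The second says that the data can be split into that many parts, with a single fit having positive depth on each part. The first was proved by Amenta et al. (2000) and Mizera (2002), and the second by Schnider & Soberón (2023).

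These proofs leave open whether such fits can be found efficiently. Exact maximization takes time $n^{O(d)}$, and even verifying the depth of a given fit is coNP-complete (Amenta et al., 2000). The set of deep fits need not be convex. To our knowledge, no algorithm polynomial in both $n$ and $d$ was known to attain order $n/d$ in either statement. In this work, we give such algorithms.

**Contributions.**

- **Deep fits.** One weighted median regression, with weights computed from the covariates alone, has depth at least $n/(2d)$ (Theorem 3.1). No distributional or general-position assumption is needed.
- **Certificates.** For the same fit, we compute a partition into $\Omega(n/d)$ parts of positive depth when $n\ge d^3$. For smaller $n$ we lose a logarithmic factor in $d$ (Theorem 3.3).
- **Several outputs.** We extend both results to vector responses (Theorem 4.1). For $n\ge(m+1)^3$ points in $\mathbb R^m$, this gives Tverberg partitions with $\Omega(n/m)$ parts. The best polynomial-time bound we know of was $\Omega(n/(m^2\log m))$ (Har-Peled & Zhou, 2021).

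The main technical tool is a randomized Carathéodory theorem (Theorem 3.2). It draws a simplex containing the origin while bounding the probability that each individual vector is used.

## 2 Preliminaries

**Model of computation.** Inputs are rational, and polynomial time refers to their total bit length. Our randomized algorithms always return a correct answer and run in expected polynomial time. The letters $c,C$ denote positive absolute constants.

**Flat families.** Vectors $z_1,\dots,z_N$ are *$\kappa$-flat* if

$$(z_i^\top v)^2\le\kappa\sum_j(z_j^\top v)^2\qquad\text{for all }i\text{ and }v.$$

Equivalently, all their leverage scores are at most $\kappa$. Linear maps preserve flatness. For $b=(z_i^\top v)_i$ we have $\|b\|_\infty^2\le\kappa\|b\|_2^2\le\kappa\|b\|_\infty\|b\|_1$, and hence

$$\|b\|_\infty\le\kappa\|b\|_1.\tag{2}$$

The next lemma is a form of the radial isotropic, or Forster, transform (Barthe, 1998; Forster, 2002; Hardt & Moitra, 2013; Diakonikolas, Kane & Tzamos, 2021). We include a proof in Appendix A.1.

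**Lemma 2.1 (Flattening).** *Given nonzero $p_1,\dots,p_n\in\mathbb Q^D$, let $\kappa=(1+1/n)D/n$. In deterministic polynomial time, one can find $I\subseteq[n]$ with $|I|\ge1/\kappa$ and rational weights $\omega_i>0$ such that $(\omega_ip_i)_{i\in I}$ is $\kappa$-flat.*

**Lewis weights.** Let $w_1,\dots,w_N$ be nonzero vectors, and work inside their span. Their *$\ell_1$ Lewis weights* (Lewis, 1978) are the unique $\tau_k>0$ satisfying

$$\tau_k=(w_k^\top M^{-1}w_k)^{1/2},\qquad M=\sum_kw_kw_k^\top/\tau_k.$$

The right-hand side is a $\tfrac12$-contraction in the metric $\max_k|\log\tau_k-\log\tau_k'|$. Iterating it approximates the weights within a factor $1.1$ in polynomial time (Cohen & Peng, 2015). The vectors $u_k=M^{-1/2}w_k/\tau_k$ satisfy

$$\|u_k\|=1,\qquad\sum_k\tau_ku_ku_k^\top=\mathrm{Id}.\tag{3}$$

A $\kappa$-flat family has Lewis weights at most $\kappa$. Indeed, if $\tau_*=\max_k\tau_k$, then $M\succeq\tau_*^{-1}\sum_kw_kw_k^\top$, which gives $\tau_*^2\le\tau_*\kappa$.

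## 3 Analysis of Single-Output Regression

### 3.1 Problem Setup

**Data model.** The observations are arbitrary, except that $x_i\ne0$. This holds automatically when the model includes an intercept.

**Certificates.** A *certificate of size $k$* for $\theta$ consists of $k$ disjoint sets $S\subseteq[n]$, each with $\operatorname{depth}_S(\theta)\ge1$. It proves that $\operatorname{depth}(\theta)\ge k$. By the separation theorem, $\operatorname{depth}_S(\theta)\ge1$ is equivalent to $0\in\operatorname{conv}\{r_i(\theta)x_i:i\in S\}$. Linear programming therefore checks a certificate. Adding the unused indices to one of the sets turns it into a partition.

**Learning algorithm.**

> **Algorithm 1: Flattened median regression**
> 1. **Input:** $(x_i,y_i)_{i=1}^n$.
> 2. Apply Lemma 2.1 to $x_1,\dots,x_n$, obtaining $I$ and $\omega$.
> 3. By linear programming, find $\hat\theta\in\arg\min_\theta\sum_{i\in I}\omega_i|y_i-x_i^\top\theta|$.
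> 4. **Output:** $\hat\theta$.

### 3.2 Theoretical Results for Depth and Certificates

**Theorem 3.1 (Deep fits).** *Algorithm 1 runs in deterministic polynomial time, and $\operatorname{depth}(\hat\theta)\ge\lceil n/(2d)\rceil$.*

**Remark 3.1.** The order $n/d$ is optimal for $n\ge d^2$, as the moment curve of Rousseeuw & Hubert shows. Take $x_i=(1,t_i,\dots,t_i^{d-1})$ and $y_i=t_i^d$ with distinct $t_i$. Any fit has at most $d$ zero residuals, and the other residuals form at most $d+1$ runs of constant sign. Delete the zeros and, if there are $d+1$ runs, the shortest run. A polynomial of degree at most $d-1$ then opposes every remaining sign. So every fit has depth at most $n/(d+1)+d$.

To build a certificate, we repeatedly extract small sets whose convex hulls contain the origin. The following theorem lets us do so without overusing any part of the data.

**Theorem 3.2 (Randomized Carathéodory theorem).** *Let $z_1,\dots,z_N\in\mathbb Q^d$ be nonzero vectors with sum zero and Lewis weights $\tau_1,\dots,\tau_N$. In expected polynomial time, one can draw a set $S$ such that*

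$$|S|\le d+1,\qquad0\in\operatorname{conv}\{z_i:i\in S\},\qquad\mathbb P[i\in S]\le10^7\,\tau_i\quad\text{for every }i.$$

**Proposition 3.1 (Packing).** *Let $z_1,\dots,z_N\in\mathbb Q^d$ be $\kappa$-flat with sum zero, and let $N\ge1/\kappa$. In expected polynomial time, one can find $k$ disjoint sets $S$ with $0\in\operatorname{conv}\{z_i:i\in S\}$, where*

*(a) $k\ge c/(\kappa\log 2N)$ in general;*

*(b) $k\ge c/\kappa$ if $\kappa\le4/d^2$.*

**Theorem 3.3 (Certificates).** *In expected polynomial time, one can compute a certificate for the output of Algorithm 1 of size at least $cn/(d\log 2d)$. If $n\ge d^3$, its size is at least $cn/d$.*

**Proof outline.** The full proofs are in Appendix A.

1. The optimality condition for $\hat\theta$ says that signed copies of the vectors $\omega_ix_i$ sum to zero.
2. Signs do not affect flatness, so the weights can be chosen before the fit. Inequality (2) then gives Theorem 3.1.
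3. A random walk drops or doubles one vector at a time and corrects the others to keep the sum zero. Each Lewis weight grows in expectation by only a constant factor, which gives Theorem 3.2.
4. We apply Theorem 3.2 repeatedly. A martingale bound shows that the unused vectors can still be rebalanced, which gives Proposition 3.1(b).

Since depth is at most $n$, Algorithm 1 is a $2d$-approximation to the deepest fit. No constant factor is possible unless $\mathrm P=\mathrm{NP}$.

**Proposition 3.2 (Hardness).** *Fix $\delta\in(0,1/3)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm finds a fit of depth greater than $2\delta n$ on every data set that has a fit of depth at least $(1-\delta)n$.*

#### 3.2.1 Regimes of the Sample Size

Suppose the design has rank $d$. Theorem 3.1 holds for every $n$, while certificates fall into three regimes.

- If $n\le d^2$, interpolating $d$ observations already gives a fit with $d\ge n/d$ singleton parts.
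- If $d^2<n<d^3$, our certificate is within $O(\log d)$ of the worst-case optimum.
- If $n\ge d^3$, it is within a constant factor.

## 4 Analysis of Multi-Output Regression

### 4.1 Problem Setup

Let $y_i\in\mathbb R^m$, $\Theta\in\mathbb R^{m\times d}$ and $r_i(\Theta)=y_i-\Theta x_i$. Following Mizera (2002), define

$$\operatorname{depth}_S(\Theta)=\min_{V\in\mathbb R^{m\times d}}\#\{i\in S:\ r_i(\Theta)^\top Vx_i\ge0\}.$$

Certificates are defined as before.

**Learning algorithm.** Let $D=dm+d(d+1)/2$, and regard $p_i=(x_ix_i^\top,\ y_ix_i^\top)$ as a nonzero vector in $\mathbb R^D$. Apply Lemma 2.1 to these vectors, and compute

$$\hat\Theta\in\arg\min_\Theta\sum_{i\in I}\omega_i\|y_i-\Theta x_i\|^2.\tag{4}$$

### 4.2 Theoretical Results for Several Outputs

**Theorem 4.1.** *The fit (4) is computable in deterministic polynomial time and has depth at least $\lceil n/(2D)\rceil$. In expected polynomial time, one can compute a certificate for it of size at least $cn/(D\log 2D)$, and of size at least $cn/D$ if $n\ge D^3$.*

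For $m\ge(d+1)/2$, the depth is at least $n/(4dm)$. This is within a factor four of the existence bound $n/(dm+1)$ of Mizera (2002). For $m=1$, the bound is only of order $n/d^2$, which is why Section 3 uses the absolute loss.

**Corollary 4.1 (Tverberg partitions).** *Given $n$ points in $\mathbb Q^m$, one can partition them in expected polynomial time into at least $cn/(m\log 2m)$ parts whose convex hulls share a point. If $n\ge(m+1)^3$, the number of parts is at least $cn/m$.*

The proofs are in Appendix B.

## 5 Related Works

**Regression depth.** Van Kreveld et al. (2008) compute a deepest fit in time $O(n^d)$, and Amenta et al. (2000) discuss approximation in fixed dimension. The MEDSWEEP method of Van Aelst et al. (2002) is a heuristic. Bern & Eppstein (2002) study a related notion of depth for flats. Recent work on efficient robust regression, such as Diakonikolas et al. (2026) and Compton & Schramm (2026), estimates a parameter under a statistical model. Our guarantees concern arbitrary data.

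**Centerpoints and Tverberg partitions.** In $\mathbb R^m$, Clarkson et al. (1996) compute points of depth $\Omega(n/m^2)$. Cherapanamjeri (2024) reaches $\Omega(n/m)$, up to an additive error in location. The use of radial isotropy to certify halfspace depth is due to that work. Tverberg (1966) guarantees a partition into $\lceil n/(m+1)\rceil$ parts. Miller & Sheehy (2010) obtain $\Omega(n/m^2)$ parts in quasi-polynomial time, and Har-Peled & Zhou (2021) obtain $\Omega(n/(m^2\log m))$ parts in polynomial time.

**Reweighting and sampling.** Downweighting leverage points in $\ell_1$ regression is classical (Ellis & Morgenthaler, 1992). Diakonikolas, Park & Tzamos (2021) combine radial isotropy with $\ell_1$ minimization for exact recovery under Massart noise. Algorithm 1 is essentially that combination; our contribution is its depth guarantee on arbitrary data.

Proposition 3.1(a) uses the $\ell_1$ sampling argument of Talagrand (1990) and Cohen & Peng (2015), which Mai et al. (2021) applied to positive parts. Random dropping and doubling appears in Talagrand's proof, and one-at-a-time deletion appears in Dereziński & Warmuth (2018). Cohen, Musco & Pachocki (2016) bound individual sampling probabilities without a logarithm for spectral approximation. Theorem 3.2 obtains such bounds while preserving an exact positive dependence.

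## 6 Limitations, Discussion, and Future Work

**The factor two.** We do not reach the exact bound $n/(d+1)$. Our proof draws only on observations with $x_i^\top v\ne0$. When the covariates are the $d$ coordinate vectors in equal numbers, that count cannot in general exceed about $n/(2d)$. An improvement would need to use observations nearly orthogonal to $v$.

**Constants and remaining regimes.** The constant in the logarithm-free certificate bound is very small and has not been optimized. The result is theoretical, and we report no experiments. We leave open whether the condition $n\ge d^3$ can be removed, and whether depth $\Omega(n/(dm))$ is efficiently attainable for $1<m\ll d$.

## 7 Conclusion

A fit within a factor two of the Rousseeuw–Hubert depth bound can be computed in time polynomial in both the sample size and the dimension. For $n\ge d^3$, their partition bound can also be attained up to a constant factor. The same method computes Tverberg partitions of optimal order.

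## A Proofs of Results in Single-Output Regression

### A.1 Proof of Lemma 2.1

After a common rescaling, the $p_i$ are integral. Choose a nonempty $I$ maximizing $|I|/\operatorname{rank}(I)$. This ratio has at most $nD$ possible values $\varrho$. For each, the submodular function $\varrho\operatorname{rank}(J)-|J|$ can be minimized over nonempty $J$ in polynomial time (Grötschel et al., 1988). The largest $\varrho$ with a nonpositive minimum yields $I$.

Put $k=\operatorname{rank}(I)$ and $\mu=k/|I|$. Then $1/n\le\mu\le D/n$ and $|I|\ge n/D$. Keep $k$ coordinates onto which the span of $(p_i)_{i\in I}$ projects injectively. This leaves the leverage scores unchanged.

By Edmonds (1970), the convex hull of the indicator vectors of the bases of $I$ is

$$\{q\ge0:\ q(J)\le\operatorname{rank}(J)\text{ for all }J\subseteq I,\ \ q(I)=k\}.$$

By the choice of $I$, it contains $\mu\mathbf 1$. So there is a random basis $B$ with $\mathbb P[i\in B]=\mu$ for every $i\in I$. Define

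$$\Phi(\omega)=\log\det\Big(\sum_{i\in I}\omega_i^2p_ip_i^\top\Big)-\mu\sum_{i\in I}\log\omega_i^2.$$

By Cauchy–Binet and integrality, the determinant is at least $\prod_{i\in B}\omega_i^2$. Taking logarithms and averaging over $B$ gives $\Phi\ge0$.

Start from $\omega=\mathbf 1$. While some $\omega_ip_i$ has leverage score $\ell_i>(1+1/n)\mu$, multiply $\omega_i$ by $1-\frac1{4n}$. Set $\alpha=1-(1-\frac1{4n})^2\in[\frac1{4n},\frac1{2n}]$. Each update changes $\Phi$ by

$$\log(1-\alpha\ell_i)-\mu\log(1-\alpha)\le-\alpha(1+1/n)\mu+\mu(\alpha+\alpha^2)\le-\frac1{8n^3}.$$

Since $\Phi(\mathbf 1)$ is polynomially bounded, so are the number of updates and the bit length of $\omega$. At termination, every leverage score is at most $\kappa$. ∎

### A.2 Proof of Theorem 3.1

Let $\kappa=(1+1/n)d/n$ and $r_i=r_i(\hat\theta)$. By optimality, there are $\xi_i\in[-1,1]$, with $\xi_i=\operatorname{sign}r_i$ whenever $r_i\ne0$, such that

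$$\sum_{i\in I}\xi_i\omega_ix_i=0.\tag{5}$$

Fix $v$. Put $b_i=\omega_ix_i^\top v$ for $i\in I$, and let $T=\{i\in I:r_ib_i\ge0\}$.

If $b=0$, then $|T|=|I|\ge1/\kappa$. Otherwise, note that $\xi_ib_i=-|b_i|$ on $I\setminus T$. Thus (5) gives $\sum_{I\setminus T}|b_i|\le\sum_T|b_i|$. By (2),

$$\|b\|_1\le2|T|\,\|b\|_\infty\le2\kappa|T|\,\|b\|_1.$$

In both cases $|T|\ge1/(2\kappa)$, so $2d|T|\ge n^2/(n+1)>n-1$. Since $2d|T|$ is an integer, it is at least $n$. ∎

### A.3 Proof of Theorem 3.2

Work inside the span of the $z_k$. We maintain vectors $w_k=a_kz_k$, and call $k$ *alive* if $a_k>0$. In this subsection, $\tau_k$ denotes the current Lewis weight of $w_k$ among the alive vectors, with $\tau_k=0$ for dead indices. Sums run over alive indices.

> **Algorithm 2: Drop-or-double walk**
>
> Set $\beta=10^{-3}$, $t=0$ and all $a_k=1$. While $t<\beta$:
> 1. Compute estimates $\hat\tau_k\in[\tau_k/2,\tau_k]$. Call an alive index $j$ *light* if $\hat\tau_j\le\beta$. If there is none, stop.
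> 2. Put $h=\big(\sum_{j\text{ light}}1/\hat\tau_j\big)^{-1}$. Draw a light index $J$ with $\mathbb P[J=j]=h/\hat\tau_j$, and an independent uniform sign $\sigma$.
> 3. Put $G=\sum_kw_kw_k^\top/\hat\tau_k$ and $g_k=w_k^\top G^{-1}w_J/\hat\tau_k$. Set $X_J=\sigma$, and $X_k=-\sigma g_k/(1-g_J)$ for $k\ne J$.
> 4. Update $a_k\leftarrow(1+X_k)a_k$ and $t\leftarrow t+h$.

Since $\sum_kg_kw_k=w_J$, we have $\sum_kX_kw_k=0$. The sum of the vectors therefore remains zero.

**One step.** Condition on the current state. The step is invariant under linear changes of coordinates, so we may assume that $w_k=\tau_ku_k$ with (3). Then $G\succeq\mathrm{Id}$, $h\le\beta$ and $\tau_J\le2\beta$. Also $\mathbb P[J=j]\le2h/\tau_j$, so (3) gives

$$\mathbb E\big[\tau_J^2(u_J^\top v)^2\big]\le2h\|v\|^2\qquad\text{for every fixed }v.\tag{6}$$

We have $g_k=(\tau_k/\hat\tau_k)\,\tau_J\,u_k^\top G^{-1}u_J$ and $0\le g_J\le4\beta$. Write $X_k^\circ=X_k\mathbf 1\{k\ne J\}$. Then $|X_k^\circ|\le3\tau_J|u_k^\top G^{-1}u_J|$. Together with (6) and the symmetry of $\sigma$, this yields

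$$\mathbb EX_k=0,\qquad|X_k^\circ|\le3\tau_J\le0.01,\qquad\mathbb E(X_k^\circ)^2\le18h.\tag{7}$$

In particular, only $J$ can die, and it does so exactly when $\sigma=-1$. With $\varepsilon=4\tau_J\le0.01$, (3) and (7) also give

$$(1-\varepsilon)\,\mathrm{Id}\preceq\sum_k(1+X_k)\tau_ku_ku_k^\top\preceq(1+\varepsilon)\,\mathrm{Id}.\tag{8}$$

Hence the alive vectors keep the same span. The following lemma controls their new Lewis weights $\tau_k'$.

**Lemma A.1.** *For every alive $i$, $\mathbb E\tau_i'\le(1+900h)\tau_i$.*

*Proof.* Let $M'$ be the matrix defining the new Lewis weights. For every $k$ alive before the step, put $s_k=(u_k^\top M'^{-1}u_k)^{1/2}$ and $\rho_k=1/s_k$. Then

$$\tau_k'=(1+X_k)\tau_ks_k,\qquad M'=\sum_k(1+X_k)\rho_k\tau_ku_ku_k^\top.$$

Both formulas remain valid if an index dies.

*Step 1: a deterministic bound.* By (8), $M'\succeq(1-\varepsilon)\,\mathrm{Id}/\max_ks_k$. Thus $\max_ks_k^2\le\max_ks_k/(1-\varepsilon)$, that is, $\max_ks_k\le1/(1-\varepsilon)$. Similarly, $\min_ks_k\ge1/(1+\varepsilon)$. Therefore

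$$|\rho_k-1|\le4\tau_J,\qquad s_k\in[0.99,1.02],\qquad M'\succeq0.98\,\mathrm{Id}.\tag{9}$$

*Step 2: second moments.* Write

$$\Gamma=M'-\mathrm{Id}=\sum_k\gamma_k\tau_ku_ku_k^\top,\qquad\gamma_k=(1+X_k)\rho_k-1.$$

Since $s_i^2-1=-u_i^\top M'^{-1}\Gamma u_i$, (9) gives

$$|\rho_i-1|=\frac{|s_i^2-1|}{s_i(1+s_i)}\le0.6\,\|\Gamma u_i\|.\tag{10}$$

Let $P_{ik}=\tau_k(u_i^\top u_k)^2$, so that $\sum_kP_{ik}=1$. By (3) and Cauchy–Schwarz, $\|\sum_k\tau_kf_ku_k\|^2\le\sum_k\tau_kf_k^2$ for all scalars $f_k$. Separating the term $k=J$, for which $|\gamma_J|\le2$, we get

$$\|\Gamma u_i\|\le2\tau_J|u_J^\top u_i|+\Big(\sum_{k\ne J}P_{ik}\gamma_k^2\Big)^{1/2}.$$

For $k\ne J$, we have $|\gamma_k|\le|X_k^\circ|+1.01|\rho_k-1|$. Put $\nu=\max_k(\mathbb E(\rho_k-1)^2)^{1/2}$. Minkowski's inequality, (6) and (7) give

$$(\mathbb E\|\Gamma u_i\|^2)^{1/2}\le\sqrt{8h}+\sqrt{18h}+1.01\nu.$$

By (10), $\nu\le0.6(7.1\sqrt h+1.01\nu)$. It follows that

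$$\nu\le11\sqrt h,\qquad\mathbb E\|\Gamma u_i\|^2\le361h.\tag{11}$$

*Step 3: the mean.* Let $\delta_k=\mathbb E[(1+X_k)(s_k-1)]$ and $\delta_*=\max_k\delta_k$. Since $\mathbb EX_k=0$, we have $\mathbb E\tau_k'=(1+\delta_k)\tau_k$.

The inequality $\rho_k\ge2-s_k$ gives $\gamma_k\ge X_k-(1+X_k)(s_k-1)$. Hence $\mathbb E\gamma_k\ge-\delta_*$. Next, the identity $M'^{-1}=\mathrm{Id}-\Gamma+\Gamma M'^{-1}\Gamma$ gives

$$s_i-1\le\frac{s_i^2-1}2\le-\frac12\sum_kP_{ik}\gamma_k+\|\Gamma u_i\|^2.$$

Thus $\mathbb E(s_i-1)\le\delta_*/2+361h$.

Finally, $|s_i-1|\le1.02|\rho_i-1|$. Use (9) on the event $\{J=i\}$, and Cauchy–Schwarz with (7) and (11) on its complement:

$$\mathbb E[X_i(s_i-1)]\le\frac{2h}{\tau_i}\cdot1.02\cdot4\tau_i+\sqrt{18h}\cdot1.02\cdot11\sqrt h\le57h.$$

Adding these bounds gives $\delta_*\le\delta_*/2+418h$. Hence $\delta_*\le900h$. ∎

**Survival probabilities.** We claim that

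$$\Psi_i=e^{-1000t}\big(\tau_i+t^2\,\mathbf 1\{i\text{ alive}\}\big)$$

is a supermartingale. It stays zero once $i$ dies, so suppose $i$ is alive. Let $t'=t+h$, which is at most $2\beta$ and is determined before the step.

If $i$ is light, it dies with probability at least $h/(2\tau_i)$. The expected change in $t^2\mathbf 1\{i\text{ alive}\}$ is then at most

$$h\Big(2t'-\frac{t'^2}{2\tau_i}\Big)\le2h\tau_i.$$

If $i$ is not light, then $\tau_i>\beta$, and the change is at most $2t'h\le4h\tau_i$. Lemma A.1 and the inequality $1+904h\le e^{1000h}$ prove the claim.

Each step kills an index with probability $1/2$, so the walk stops almost surely. At that time $t\le2\beta$. Moreover, either $t\ge\beta$ or every alive index has $\tau_i>\beta$. An alive index therefore has $\Psi_i\ge e^{-2}\beta^2\ge10^{-7}$. By optional stopping, $i$ survives with probability at most $10^7$ times its initial Lewis weight.

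The survivors form a nonempty set with $a_k>0$ and $\sum_ka_kz_k=0$. A vertex of the polytope $\{\lambda\ge0:\sum_k\lambda_kz_k=0,\ \sum_k\lambda_k=1\}$ on this set has at most $d+1$ nonzero entries. Let $S$ be its support.

**Running time.** The number of steps is at most the number of fair coin tosses needed to see $N$ heads. To control bit lengths, choose $\hat\tau_k$ so that $c_k=a_k^2/\hat\tau_k$ is an integer power of $3/2$. A factor-$1.1$ approximation of $\tau_k$ suffices for this. Then $G=\sum_kc_kz_kz_k^\top$, and for $k\ne J$ the update is

$$a_k\leftarrow a_k-\sigma a_J\,\frac{c_k\,z_k^\top G^{-1}z_J}{1-c_J\,z_J^\top G^{-1}z_J}.$$

This is linear in $a$, with coefficients depending only on the input and the $c_k$. A step changes each surviving $a_k$ and $\tau_k$ by a factor of at most three. The exponents of the $c_k$ thus grow at most linearly in the number of steps. So $a$ is obtained from $\mathbf 1$ by a product of rational matrices, each of bit length polynomial in the input size and the number of steps. The expected running time is therefore polynomial. ∎

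### A.4 Proof of Proposition 3.1

If all the $z_i$ vanish, return singletons. Otherwise discard the zero vectors. The whole family is one valid set, so we may assume that the integers $R$ below are positive. Each procedure succeeds with probability at least $1/2$, and we repeat it until it succeeds.

**Part (a).** Assign each index independently and uniformly to one of $R=\lfloor c_1/(\kappa\log 2N)\rfloor$ classes. Fix a class, let $\chi_i$ be its membership indicators, and put $q=1/R$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the subspace $L=\{(z_i^\top v)_i:v\in\mathbb R^d\}$. Flatness gives $\sum_i\Pi_{ki}^2=\Pi_{kk}\le\kappa$ and $|\Pi_{ki}|\le\kappa$. Define

$$F=\sup_{b\in L,\ \|b\|_1\le1}\ \sum_i(q-\chi_i)(b_i)_+\ \ge0.$$

If the convex hull of the class misses the origin, some $b\in L$ with $\|b\|_1=1$ is nonpositive on the class. Since $\sum_ib_i=0$, we have $\sum_i(b_i)_+=1/2$. Hence $F\ge q/2$ in this case.

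Let $\zeta_i$ be $\chi_i$ times an independent uniform sign. Symmetrization, the Rademacher contraction inequality and Bernstein's maximal inequality give

$$\mathbb EF\le2\,\mathbb E\sup_b\sum_i\zeta_i(b_i)_+\le2\,\mathbb E\sup_b\zeta^\top b\le2\,\mathbb E\|\Pi\zeta\|_\infty\le C\Big(\sqrt{q\kappa\log 2N}+\kappa\log 2N\Big).$$

The third inequality uses $b=\Pi b$ and $\|b\|_1\le1$. For small enough $c_1$, the last expression is at most $q/8$. Each class then fails with probability at most $1/4$. By Markov's inequality, at least $R/2$ classes succeed with probability at least $1/2$.

**Part (b).** Let $R=\lfloor10^{-10}/\kappa\rfloor$. Let $U$ be the set of unused indices, initially all of them. Repeat the following $R$ times.

1. Check that $\sum_{i\in U}z_iz_i^\top\succeq\frac14\sum_{i}z_iz_i^\top$, where the second sum is over all indices. By linear programming, find $a\in[\frac12,3]^U$ with $\sum_{i\in U}a_iz_i=0$. Abort if either task fails.
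2. Apply Theorem 3.2 to $(a_iz_i)_{i\in U}$. Record the resulting set and remove it from $U$.

Positive rescaling does not affect whether a convex hull contains the origin. It therefore suffices to bound the probability of aborting.

For the analysis, choose coordinates in the span so that $\sum_iz_iz_i^\top=\mathrm{Id}$. Then $\|z_i\|^2\le\kappa$. Whenever Step 1 succeeds, the family $(a_iz_i)_{i\in U}$ is $144\kappa$-flat.

Let $S_l$ be the set recorded in round $l$, taken to be empty once the procedure has aborted. By Theorem 3.2,

$$q_{i,l}:=\mathbb P[i\in S_l\mid\text{earlier rounds}]\le2\cdot10^9\kappa,\qquad\sum_iq_{i,l}\le d+1.$$

Define martingales, used only in the analysis, by

$$W_{i,0}=1,\qquad W_{i,l}=W_{i,l-1}\,\frac{\mathbf 1\{i\notin S_l\}}{1-q_{i,l}}.$$

Since $\sum_{l\le R}q_{i,l}\le1/5$, the weight $W_{i,l}$ lies in $[1,2]$ for unused indices, and it is zero for used ones. Moreover,

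$$\sum_i|W_{i,l}-W_{i,l-1}|\le2\Big(|S_l|+\sum_iq_{i,l}\Big)\le8d.$$

Put $e_l=\sum_iW_{i,l}z_i$ and $H_l=\sum_iW_{i,l}z_iz_i^\top$. Then $Y_l=(\sqrt\kappa\,e_l,\ H_l-\mathrm{Id})$ is a martingale starting at zero, where the matrix component carries the Frobenius norm. Its increments have squared norm at most $(8d)^2\cdot2\kappa^2$. Doob's inequality and $\kappa\le4/d^2$ give

$$\mathbb P\Big[\max_{l\le R}\|Y_l\|>\tfrac14\Big]\le16\cdot128\,Rd^2\kappa^2<\tfrac12.$$

Suppose that $\|Y_l\|\le1/4$. Then $H_l\succeq\frac34\mathrm{Id}$, so $\sum_{i\in U}z_iz_i^\top\succeq\frac38\mathrm{Id}$. Also $|z_i^\top H_l^{-1}e_l|\le1/3$ for every $i$. The weights

$$a_i=W_{i,l}\big(1-z_i^\top H_l^{-1}e_l\big),\qquad i\in U,$$

therefore lie in $[\frac23,\frac83]$. They satisfy $\sum_{i\in U}a_iz_i=e_l-H_lH_l^{-1}e_l=0$. So Step 1 succeeds in round $l+1$. With probability at least $1/2$, no round aborts. ∎

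### A.5 Proof of Theorem 3.3

Keep the notation of Appendix A.2. The coefficients $\xi_i$ in (5) can be found by linear programming. Let $Z=\{i\in I:r_i=0\}$.

If $|Z|\ge1/(2\kappa)$, the singletons of $Z$ form a certificate of size at least $n/(4d)$.

Otherwise, put $z_i=\xi_i\omega_ix_i$ for $i\in I$. These vectors sum to zero. For any $v$, with $b_i=\omega_ix_i^\top v$,

$$(z_i^\top v)^2\le\kappa\|b\|_2^2,\qquad\sum_{j\in I}(z_j^\top v)^2\ge(1-\kappa|Z|)\|b\|_2^2\ge\tfrac12\|b\|_2^2.$$

The family is thus $2\kappa$-flat, and hence $(4d/n)$-flat. If $n\ge d^3$, Proposition 3.1(b) gives $\Omega(n/d)$ disjoint sets. If $n<d^3$, then $\log 2|I|\le3\log 2d$, and part (a) gives $\Omega(n/(d\log 2d))$ sets.

For each such set $S$ and each $v$, some $i\in S$ has $\xi_ix_i^\top v\ge0$. Either $r_i=0$ or $\xi_i=\operatorname{sign}r_i$, so $r_ix_i^\top v\ge0$. Hence $\operatorname{depth}_S(\hat\theta)\ge1$. ∎

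### A.6 Proof of Proposition 3.2

Guruswami & Raghavendra (2009) prove the following for every fixed $\delta>0$. Given $n$ linear equations $x_i^\top\theta=y_i$ with integer coefficients, it is NP-hard to distinguish two cases:

- some integral $\theta^*$ satisfies at least $(1-\delta)n$ equations;
- no real $\theta$ satisfies more than $\delta n$ equations.

In the first case, $\operatorname{depth}(\theta^*)\ge(1-\delta)n$. For any $\theta$, take $v=\theta-\theta^*$. On every equation satisfied by $\theta^*$, we have $r_i(\theta)x_i^\top v=-r_i(\theta)^2$. Therefore

$$\operatorname{depth}(\theta)\le\delta n+\#\{i:r_i(\theta)=0\}.$$

A fit of depth greater than $2\delta n$ thus satisfies more than $\delta n$ equations. Running the supposed algorithm and counting the satisfied equations distinguishes the two cases. ∎

## B Proofs of Results in Multi-Output Regression

### B.1 Proof of Theorem 4.1

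Let $\kappa=(1+1/n)D/n$. For $i\in I$, put

$$z_i=\omega_i\,r_i(\hat\Theta)\,x_i^\top=\omega_i\big(y_ix_i^\top-\hat\Theta x_ix_i^\top\big).$$

The normal equations for (4) say that $\sum_iz_i=0$. Each $z_i$ is the image of $\omega_ip_i$ under the same linear map, so the family is $\kappa$-flat.

Fix $V$. Let $b_i=\langle z_i,V\rangle=\omega_i\,r_i(\hat\Theta)^\top Vx_i$ and $T=\{i\in I:b_i\ge0\}$. If $b=0$, then $|T|\ge1/\kappa$. Otherwise, (2) gives

$$\|b\|_1=2\sum_{i\in T}b_i\le2\kappa|T|\,\|b\|_1.$$

As in Appendix A.2, it follows that $|T|\ge\lceil n/(2D)\rceil$.

For the certificate, apply Proposition 3.1 in dimension $dm\le D$ with flatness parameter $2D/n$. Use part (b) if $n\ge D^3$, and part (a) otherwise. Any $S$ with $0\in\operatorname{conv}\{z_i:i\in S\}$ has $\operatorname{depth}_S(\hat\Theta)\ge1$. ∎

### B.2 Proof of Corollary 4.1

Take $d=1$ and $x_i=1$, so that $D=m+1$. By separation, $\operatorname{depth}_S(\hat\Theta)\ge1$ holds exactly when $\hat\Theta\in\operatorname{conv}\{y_i:i\in S\}$. Apply Theorem 4.1, and add the unused points to any one part. ∎
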